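\documentclass[preprint,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}

\title{Diffusion Representations from Two Noisy Copies of a Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The measure-based Gaussian correlation kernel defines a diffusion geometry from
the density of a dataset. Salhov, Bermanis, Wolf and Averbuch showed that, when
the density is a Gaussian mixture, the kernel, its stationary distribution and
its diffusion distance have closed forms. For mixtures with a common covariance,
they derived an explicit finite-dimensional representation that preserves this
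distance to any prescribed accuracy.

In this paper, we give a simpler proof of these results. The kernel is the joint
density of two noisy copies of one sample, and the closed forms follow from two
covariances. The representation is a convex combination of feature vectors, and
its truncation error follows from the triangle inequality. The resulting bound
implies the original one. It involves neither a sum over the mixture components
nor a lower bound on the stationary distribution.
\end{abstract}

\begin{keyword}
Diffusion Maps \sep diffusion distance \sep measure-based kernel \sep
Gaussian mixture \sep explicit feature map
\end{keyword}

\end{frontmatter}

\section{Introduction}

Kernel methods describe a dataset through the affinities between its points. In
the diffusion maps method of Coifman and Lafon~\cite{CL}, the affinities are
normalized into the transition probabilities of a random walk. Two points are
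close in the diffusion distance when the walks that start from them have similar
distributions. The measure-based Gaussian correlation (MGC) kernel of Bermanis,
Wolf and Averbuch~\cite{BWA} builds the affinities from a density, so that the
data need not lie on a manifold.

Euclidean coordinates for the diffusion distance are usually computed from the
eigenvectors of a matrix whose size grows with the dataset. Explicit feature
maps avoid such a computation. For the Gaussian kernel, examples are random
Fourier features~\cite{RR} and Taylor features~\cite{CKS,JKPV}. For the MGC
kernel of a Gaussian mixture, an explicit map was found by Salhov, Bermanis,
Wolf and Averbuch~\cite{SBWA}. Their Theorem~3.1 gives the diffusion geometry in
closed form. Their Lemmas~4.1 and~5.2 turn it into an exact embedding and into a
truncated embedding with a guaranteed accuracy.

The proof of the closed forms in~\cite{SBWA} starts from a factorization of the
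kernel that is proved in~\cite{BWA}. It then applies identities for the
correlation, the rescaling and the product of Gaussian densities, and tracks the
normalizing constants through each step. The error analysis separates the
embedding into a matrix, a weight vector and a denominator. The Frobenius norm
of the matrix is estimated in two ways, the weight vector is bounded separately,
and points with a small denominator are discarded.

In this paper, we prove the same results, for the same embedding, from two
observations.
\begin{enumerate}
\item The MGC kernel is the joint density of two noisy copies $U,V$ of one
sample. For a Gaussian sample, the closed form says that a certain residual
$V-c(U)$ is independent of $U$ and has covariance $D$. With $c$ and $D$ as
defined in~\cite{SBWA}, this reduces to $-\frac12+\frac12=0$ and
$\frac12+\frac12=1$. The factorization, the rescaling identity and the product
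identity are not needed, and no normalizing constant is computed.
\item The denominator of the embedding is the sum of its weights. Hence the
embedding is a convex combination, and its truncation error is at most that of
its worst term. The matrix estimates and the threshold on the denominator are
not needed.
\end{enumerate}

The tools behind these observations are known. Joint densities of two noisy
copies are the positive-pair distributions of contrastive
learning~\cite{HWGM,JEM}, and the case of Gaussian noise appears in~\cite{WWJ}.
Passing to an uncorrelated residual is a classical way to treat Gaussian
vectors~\cite[Ch.~2]{And}. One could instead apply the general Gaussian
conditioning formulas~\cite[Sec.~2.3]{Bis}, as is done for mixture denoisers
(see, e.g.,~\cite[App.~C.1]{GBB}). That route requires those formulas, and then
matrix identities to convert their output into the expressions of~\cite{SBWA}.
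The direct check given here requires neither. The Taylor expansion of the
embedding and the monotonicity of its remainder are retained from~\cite{SBWA}.
The idea of bounding the truncation error of a weighted sum of Taylor features
through its total weight appears in Joshi, Kommaraju, Phillips and
Venkatasubramanian~\cite[Sec.~4.2]{JKPV}. Our contribution is the short proof
that these tools give for the MGC kernel, together with the sharper bound that
comes out of it.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:closed} states the
closed forms, which are proved in~\ref{app:proof}. The exact and the truncated
representations are treated in Sections~\ref{sec:exact} and~\ref{sec:trunc}.
Section~\ref{sec:example} works out an example.

\section{Problem formulation and preliminaries}
\label{sec:prelim}

As in~\cite{SBWA}, the dataset $X$ lies in the closed unit ball of $\R^m$, and a
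probability density $q$ on $\R^m$ and a scale $\ve>0$ are given. For an accuracy
$\zeta>0$, the goal is an explicit map from $X$ into a finite-dimensional
Euclidean space that reproduces every one-step diffusion distance to within
$\zeta$. The map should not depend on the size of $X$.

\subsection{The MGC kernel}

Let $g_m(\cdot\,;\theta,\Sigma)$ be the density of the normal distribution
$\mathcal N(\theta,\Sigma)$ on $\R^m$, and let $I$ be the $m\times m$ identity
matrix. The MGC kernel is
\begin{equation}
\label{eq:kernel}
k_\ve(x,z)\triangleq\int_{\R^m}
g_m(r;x,\tfrac{\ve}{2}I)\,g_m(r;z,\tfrac{\ve}{2}I)\,q(r)\,dr .
\end{equation}
It is positive and symmetric. It is also continuous, by dominated convergence.

\subsection{The diffusion geometry}

The local volume function, the transition density and the one-step diffusion
distance are
\begin{gather*}
\nu_\ve(x)\triangleq\int_{\R^m}k_\ve(x,y)\,dy,\qquad
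p_\ve(x,y)\triangleq\frac{k_\ve(x,y)}{\nu_\ve(x)},\\
d_\ve(x,z)\triangleq\norm{p_\ve(x,\cdot)-p_\ve(z,\cdot)}_{L^2(\R^m)} .
\end{gather*}
Integrating Eq.~\eqref{eq:kernel} in $z$ gives
\begin{equation}
\label{eq:conv}
\nu_\ve=q*g_m(\cdot\,;0,\tfrac{\ve}{2}I),
\end{equation}
so $\nu_\ve$ is a probability density. It is stationary for $p_\ve$, since
$\int\nu_\ve(x)p_\ve(x,y)\,dx=\nu_\ve(y)$ by the symmetry of $k_\ve$.

\section{Closed forms for the diffusion distance and stationary distribution}
\label{sec:closed}

From now on, $q$ is a Gaussian mixture
\begin{equation}
\label{eq:gmm}
q(r)=\sum_{j=1}^n a_j\,g_m(r;\theta_j,\Sigma_j),\qquad
a_j\ge0,\quad\sum_{j=1}^n a_j=1,
\end{equation}
with arbitrary means $\theta_j$ and positive definite covariances $\Sigma_j$.
For each component, define
\begin{align*}
\tilde\Sigma_j&\triangleq\tfrac{\ve}{2}I+\Sigma_j, &
D_j&\triangleq(\ve^{-1}I+S_j^{-1})^{-1},\\
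S_j&\triangleq\ve I+4\Sigma_j, &
c_j(x)&\triangleq D_j\bigl(\ve^{-1}x+S_j^{-1}(2\theta_j-x)\bigr),
\end{align*}
and $h_j(x)\triangleq a_j\,g_m(x;\theta_j,\tilde\Sigma_j)$. The following result
is Theorem~3.1 of~\cite{SBWA}. Its new proof is given in~\ref{app:proof}.

\begin{theorem}
\label{thm:closed}
Let $q$ be as in Eq.~\eqref{eq:gmm}, and write
$W_{x,z}\triangleq\inp{k_\ve(x,\cdot)}{k_\ve(z,\cdot)}_{L^2(\R^m)}$. For all
$x,z\in\R^m$,
\begin{align}
k_\ve(x,z)&=\sum_{j=1}^n h_j(x)\,g_m(z;c_j(x),D_j),\label{eq:k}\\
\nu_\ve(x)&=\sum_{j=1}^n h_j(x),\label{eq:nu}\\
W_{x,z}&=\sum_{i,j=1}^n h_j(x)\,h_i(z)\,g_m(c_j(x);c_i(z),D_j+D_i).\label{eq:W}
\end{align}
\end{theorem}

The theorem gives the diffusion distance in closed form, because
\[
d_\ve(x,z)^2=\frac{W_{x,x}}{\nu_\ve(x)^2}+\frac{W_{z,z}}{\nu_\ve(z)^2}
-\frac{2W_{x,z}}{\nu_\ve(x)\nu_\ve(z)} .
\]

\section{Exact diffusion representation}
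\label{sec:exact}

For the embedding, we assume, as in~\cite{SBWA}, that $\Sigma_j=\Sigma$ for all
$j$. We then write $S$ and $D$ for $S_j$ and $D_j$, and define
\[
\kappa\triangleq(2\pi)^{-m/4}\det(2D)^{-1/4},\qquad
\hat c_j(x)\triangleq(2D)^{-1/2}c_j(x),\qquad
w_j(x)\triangleq\frac{h_j(x)}{\nu_\ve(x)} .
\]
By Eq.~\eqref{eq:nu},
\begin{equation}
\label{eq:convex}
w_j(x)\ge0,\qquad\sum_{j=1}^n w_j(x)=1 .
\end{equation}

The Taylor feature vector of $u\in\R^m$ is
\[
\Phi(u)\triangleq e^{-\norm{u}^2/2}
\Bigl(\frac{u^{\otimes i}}{\sqrt{i!}}\Bigr)_{i\ge0}\in\ell^2,
\]
where the block $u^{\otimes i}$ of degree $i$ is the $i$th Kronecker power of
$u$, and $u^{\otimes0}=1$. Since
$\inp{u^{\otimes i}}{v^{\otimes i}}=(u^Tv)^i$, the exponential series gives
\begin{equation}
\label{eq:feature}
\inp{\Phi(u)}{\Phi(v)}=e^{-\norm{u-v}^2/2}.
\end{equation}
In this notation, the diffusion representation of~\cite{SBWA} is
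\begin{equation}
\label{eq:f}
f(x)\triangleq\kappa\sum_{j=1}^n w_j(x)\,\Phi(\hat c_j(x)).
\end{equation}

\begin{lemma}
\label{lem:exact}
For all $x,z\in\R^m$, $\norm{f(x)-f(z)}=d_\ve(x,z)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:feature},
$\kappa^2\inp{\Phi(\hat c_j(x))}{\Phi(\hat c_i(z))}=g_m(c_j(x);c_i(z),2D)$.
Hence, by Eq.~\eqref{eq:W},
\[
\inp{f(x)}{f(z)}=\frac{W_{x,z}}{\nu_\ve(x)\nu_\ve(z)}
=\inp{p_\ve(x,\cdot)}{p_\ve(z,\cdot)}_{L^2(\R^m)} .
\]
Equal inner products give equal distances.
\end{proof}

\section{Truncated diffusion representation}
\label{sec:trunc}

For an integer $l\ge0$, let $\Phi_l$ and $f_l$ be obtained from $\Phi$ and $f$
by setting all blocks of degree greater than $l$ to zero. This is the truncation
to which the remainder estimates of~\cite{SBWA} refer. By the definition of
$\Phi$, we have $\norm{\Phi(u)-\Phi_l(u)}^2=\varphi_l(\norm{u}^2)$, where
\begin{equation}
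\label{eq:tail}
\varphi_l(s)\triangleq e^{-s}\sum_{i>l}\frac{s^i}{i!}
=\int_0^s e^{-t}\,\frac{t^l}{l!}\,dt\le\frac{s^{l+1}}{(l+1)!},\qquad s\ge0 .
\end{equation}
The two expressions for $\varphi_l$ agree because they vanish at $s=0$ and have
the same derivative. In particular, $\varphi_l$ is increasing. Let
\[
\rho_j\triangleq\max_{\norm{x}\le1}\norm{\hat c_j(x)},\qquad
\rho\triangleq\max_j\rho_j .
\]

\begin{lemma}
\label{lem:trunc}
For all $x,z\in X$,
\begin{gather}
\norm{f(x)-f_l(x)}\le\kappa\sqrt{\varphi_l(\rho^2)},\label{eq:point}\\
\bigl|\,\norm{f_l(x)-f_l(z)}-d_\ve(x,z)\,\bigr|
\le2\kappa\sqrt{\varphi_l(\rho^2)} .\label{eq:dist}
\end{gather}
Thus, $f_l$ has accuracy $\zeta$ whenever
\begin{equation}
\label{eq:rule}
\kappa^2\varphi_l(\rho^2)\le\zeta^2/4,
\end{equation}
and this condition holds for all sufficiently large $l$.
\end{lemma}

\begin{proof}
By the triangle inequality in Eq.~\eqref{eq:f} and by Eq.~\eqref{eq:convex},
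\[
\norm{f(x)-f_l(x)}
\le\kappa\sum_{j=1}^n w_j(x)\sqrt{\varphi_l\bigl(\norm{\hat c_j(x)}^2\bigr)}
\le\kappa\sqrt{\varphi_l(\rho^2)} .
\]
Truncation moves each of $f(x)$ and $f(z)$ by at most this amount, so
Eq.~\eqref{eq:dist} follows from Lemma~\ref{lem:exact}. Finally,
$\varphi_l(\rho^2)\to0$ as $l\to\infty$ by Eq.~\eqref{eq:tail}.
\end{proof}

Lemma~\ref{lem:trunc} contains the accuracy guarantee
of~\cite[Lemma~5.2]{SBWA}. There, $q$ takes values in $[0,1]$, points with
$\nu_\ve(x)$ below a threshold $\nu_{\min}>0$ are disregarded, and $l$ is chosen
so that
\begin{equation}
\label{eq:old}
\eta\triangleq\frac{\kappa^2}{\nu_{\min}^2}
\min\Bigl\{\sum_{j=1}^n\frac{\rho_j^{2(l+1)}}{(l+1)!},\
\sum_{j=1}^n\varphi_l(\rho_j^2)\Bigr\}\le\frac{\zeta^2}{4}.
\end{equation}
Since $q\le1$, Eq.~\eqref{eq:conv} gives $\nu_\ve\le1$, so $\nu_{\min}\le1$
unless every point is disregarded. By Eq.~\eqref{eq:tail}, each of the two sums
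is at least $\varphi_l(\rho^2)$. Therefore $\kappa^2\varphi_l(\rho^2)\le\eta$,
and Eq.~\eqref{eq:old} implies Eq.~\eqref{eq:rule}. Lemma~\ref{lem:trunc} itself
does not assume $q\le1$, and it disregards no points.

\subsection{Choice of the degree and computational complexity}

The remarks in this subsection are not needed for the proofs above. Inserting
the factor $2^{i-l-1}\ge1$ into the series in Eq.~\eqref{eq:tail} gives
$\varphi_l(s)\le2^{-l-1}e^{s}$. Hence, Eq.~\eqref{eq:rule} holds when
\[
l+1\ge\frac{\rho^2+2\ln(2\kappa/\zeta)}{\ln2}.
\]
In~\cite{SBWA}, each $\rho_j$ is found by solving a trust region problem. Any
upper bound on $\rho$ may be used instead, and one is given in closed form
in~\ref{app:radius}.

Merging the repeated monomials in the Kronecker powers leaves $\binom{m+l}{l}$
coordinates, each computed in constant time from one of lower
degree~\cite[Secs.~3--4]{CKS}. Once the matrices and constants are precomputed,
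evaluating $f_l(x)$ takes $O\bigl(nm^2+n\binom{m+l}{l}\bigr)$ operations,
regardless of the size of $X$.

\section{An analytic example}
\label{sec:example}

Let $m=n=1$, $\ve=2$ and $q=g_1(\cdot\,;0,1)$. Then $\tilde\Sigma=2$, $S=6$,
$D=3/2$ and $c(x)=x/2$. Direct integration in Eq.~\eqref{eq:kernel} gives
\[
k_2(x,z)=\frac{1}{2\pi\sqrt3}\,e^{-(x^2-xz+z^2)/3}
=g_1(x;0,2)\,g_1(z;x/2,3/2),
\]
in agreement with Eq.~\eqref{eq:k}. Here $\kappa^2=(6\pi)^{-1/2}$,
$\rho^2=1/12$ and $f(x)=\kappa\,\Phi(x/\sqrt{12})$. At $x=\pm1$,
Eq.~\eqref{eq:point} is an equality for every $l$, so it cannot be improved in
general. The bound $\eta$ in Eq.~\eqref{eq:old} exceeds the squared error at
these points by the factor $\nu_{\min}^{-2}$. For the threshold
$\nu_{\min}=10^{-3}$ used in the experiments of~\cite{SBWA}, this factor is
$10^6$.

\section{Conclusions}

For a Gaussian mixture, one step of the MGC diffusion from $x$ selects a
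component $j$ with probability $w_j(x)$, moves to $c_j(x)$, and adds independent
Gaussian noise with covariance $D_j$. The closed forms of~\cite{SBWA} restate
this description, which is verified by computing two covariances. The diffusion
representation is an average of Taylor features over the selected component, and
therefore it inherits the truncation bound of a single feature vector.

\appendix

\section{Proof of Theorem~\ref{thm:closed}}
\label{app:proof}

We use two elementary facts, both of which can be read off the characteristic
function $\exp(\mathrm{i}\,t^T\theta-\frac12t^T\Sigma t)$ of
$\mathcal N(\theta,\Sigma)$. Affine functions of independent Gaussian vectors
are jointly Gaussian, and uncorrelated jointly Gaussian vectors are independent.
In particular, the sum of independent $\mathcal N(0,A)$ and $\mathcal N(b,B)$
vectors is $\mathcal N(b,A+B)$. Evaluating its density at $a$ gives
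\begin{equation}
\label{eq:overlap}
\int_{\R^m}g_m(y;a,A)\,g_m(y;b,B)\,dy=g_m(a;b,A+B).
\end{equation}
We write $\Cov(P,Q)=\mathbb E\,(P-\mathbb EP)(Q-\mathbb EQ)^T$.

\begin{proof}
Both sides of Eq.~\eqref{eq:k} are linear in the coefficients $a_j$. Thus, it
suffices to prove it for $q=g_m(\cdot\,;\theta,\Sigma)$, and we drop the index
$j$. Take independent vectors $R\sim\mathcal N(\theta,\Sigma)$ and
$N,N'\sim\mathcal N(0,\frac{\ve}{2}I)$, and put
\[
U=R+N,\qquad V=R+N'.
\]
The integrand in Eq.~\eqref{eq:kernel} is the density of $(R,U,V)$ at $(r,x,z)$,
so $k_\ve$ is the density of $(U,V)$. Both $U$ and $V$ have the distribution
$\mathcal N(\theta,\tilde\Sigma)$, and $\Cov(U,V)=\Sigma$. Hence,
\begin{align*}
\Cov(V-U,\,U)&=-\tfrac{\ve}{2}I, & \Cov(V+U,\,U)&=\tfrac12S,\\
\Cov(V-U,\,V)&=\tfrac{\ve}{2}I,  & \Cov(V+U,\,V)&=\tfrac12S.
\end{align*}
Since $V=D(\ve^{-1}V+S^{-1}V)$, the residual $Y\triangleq V-c(U)$ equals
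\[
Y=D\bigl(\ve^{-1}(V-U)+S^{-1}(V+U-2\theta)\bigr).
\]
Therefore $\mathbb EY=0$, and
\[
\Cov(Y,U)=\bigl(-\tfrac12+\tfrac12\bigr)D=0,\qquad
\Cov(Y,V)=\bigl(\tfrac12+\tfrac12\bigr)D=D .
\]
The pair $(U,Y)$ is jointly Gaussian, so $Y$ is independent of $U$, and
$\Cov(Y,Y)=\Cov(Y,V-c(U))=D$.

We have shown that $V=c(U)+Y$, where $Y\sim\mathcal N(0,D)$ is independent of
$U$. Thus, $(U,V)$ also has the density
$g_m(x;\theta,\tilde\Sigma)\,g_m(z;c(x),D)$. Two continuous densities of the
same distribution agree everywhere, which proves Eq.~\eqref{eq:k}.

Integrating Eq.~\eqref{eq:k} in $z$ gives Eq.~\eqref{eq:nu}. Substituting
Eq.~\eqref{eq:k} into $\int k_\ve(x,y)k_\ve(z,y)\,dy$ and applying
Eq.~\eqref{eq:overlap} to each term gives Eq.~\eqref{eq:W}.
\end{proof}

\section{A closed-form bound on the radius}
\label{app:radius}

Let $T\triangleq2DS^{-1}=(I+2\Sigma/\ve)^{-1}$. Since $\ve^{-1}D=I-DS^{-1}$,
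\[
c_j(x)=(I-T)x+T\theta_j .
\]
The matrix $T$ is symmetric with eigenvalues in $(0,1)$, so
$\norm{c_j(x)}\le\norm{x}+\norm{\theta_j}$. Moreover, $S\succeq\ve I$ implies
$2D\succeq\ve I$. Therefore,
\[
\rho\le\ve^{-1/2}\bigl(1+\max_j\norm{\theta_j}\bigr).
\]

\end{document}
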